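# Fastest swing-up of a spherical pendulum on a weakly actuated quadrotor: when is it planar?

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadrotor carries a spherical pendulum pivoted at its centre of mass. Its total thrust may exceed the weight by a fraction $\varepsilon$, its plane may tilt by an angle $\delta$, and its moments are free. We find the leading term of the least time needed to swing the pendulum up, from hover to hover at the same point, in three limits with $\varepsilon\to0$. If $\delta\gg\sqrt\varepsilon$, the time is an explicit multiple of $\varepsilon^{-1/2}$. If $\delta\ll\varepsilon$, it is $(2/\varepsilon)\log(\varepsilon/\delta)$ in natural units. In both cases a manoeuvre in one vertical plane is optimal to leading order. If $\varepsilon\ll\delta\le\sqrt{2\varepsilon}$, the time is $1/\delta$ times a Finsler distance, and no planar swing-up attains it. In this last limit, planar motion is optimal to leading order for raising the bob to a given height exactly when that height is not above the pivot.

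## I. Introduction

The flying inverted pendulum was introduced by Hehn and D'Andrea [2], who balanced it near nominal motions. Nayak, Banavar and Maithripala [1] gave a coordinate-free model and proposed a backstepping law to swing the pendulum up and level the quadrotor. Their design limits neither thrust nor tilt, and it leaves the position free. A loaded vehicle has little thrust to spare, and it may have to stay nearly level throughout. We ask how long a swing-up then takes, and whether the pendulum's second degree of freedom can shorten it.

The closest earlier results on swing-up time concern the planar pendulum. They include energy pumping [3], time-optimal swing-up [4], and the asymptotics of the minimum time under a small torque [5]. Spherical pendulums have been swung up by regulating energy and vertical angular momentum [6], [7], without a claim of time optimality. We know of no earlier determination of the least time for the spherical pendulum on a quadrotor.

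Several of our tools are borrowed. The reduction of a weakly controlled periodic system to a Riemannian or Finsler metric was developed for orbital transfer [8], [9]. Pumping by vertical forcing is classical [10]. We restore the vehicle's position using the flatness of the suspended load [11].

The contributions of this article are:

1. The leading term of the least time in three regimes, with exact terminal conditions.
2. An inequality for the free spherical pendulum. Among motions with the same highest point, a horizontal force of given mean square raises that point fastest on the planar motion.
3. A sharp threshold. For a force of given maximum size, the same inequality holds up to the height of the pivot. Above that height, planar pumping is beaten.

Section II describes the model, and Section III states and proves the results. Section IV evaluates the constants, and Section V concludes.

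## II. Notation and Dynamic Modelling

### A. Notation

- $M$, $m$, $l$: the masses of the quadrotor and the bob, and the length of the rod.
- $e_3$: the upward unit vector. A subscript $h$ denotes a horizontal part.
- $c$: the centre of mass of the assembly.
- $y\in S^2$: the direction of the rod, with height $s=y_3$.
- $R$, $\omega$, $\mathbb I$: the attitude, body angular velocity and inertia of the quadrotor.
- $f$, $\mu$: the total thrust, which acts along $z=Re_3$, and the moment.
- $K$, $E$: the complete elliptic integrals, as functions of the modulus.

### B. Dynamic Model

With these sign conventions, the model of [1] is
$$(M+m)\ddot c=fz-(M+m)ge_3,\qquad \ddot y+|\dot y|^2y=\frac{f}{Ml}\hat y^2z,$$
$$\dot R=R\hat\omega,\qquad \mathbb I\dot\omega+\omega\times\mathbb I\omega=-\mu .$$
As in [1], contact between rod and airframe is ignored.

Measure force in units of $(M+m)g$, length in units of $l_0=Ml/(M+m)$, and time in units of $\sqrt{l_0/g}$. Write $fz=e_3-u$ and $u=w+ve_3$, with $w$ horizontal. Then
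$$\ddot c=-u,\qquad \ddot y+|\dot y|^2y=-\hat y^2(u-e_3). \tag{1}$$

**Definition II.1.** Fix $\eta_*\in(-1,1]$. A *manoeuvre* is a solution on $[0,T]$ such that

- $0\le f\le1+\varepsilon$ and $\angle(z,e_3)\le\delta$ at all times;
- $c=\dot c=\dot y=\omega=0$ and $R=I$ at both ends;
- $y(0)=-e_3$ and $s(T)=\eta_*$.

It is *planar* if $y$ and $z$ stay in a fixed vertical plane. Let $T^*$ be the infimum of $T$, and let $T^*_{\rm pl}$ be the infimum over planar manoeuvres. A swing-up is the case $\eta_*=1$.

Every manoeuvre satisfies $v\ge-\varepsilon$, $\int_0^Tv=0$ and $|w|^2+(1-v)^2\le(1+\varepsilon)^2$. Hence
$$\int_0^T|u|^2\le(2\varepsilon+\varepsilon^2)T,\qquad \int_0^T|v|\le2\varepsilon T,\qquad |w|\le(1+\varepsilon)\delta. \tag{2}$$

Conversely, let $u$ be smooth, with $v<1$ and $u=0$ near both ends. It is realized by taking $f=|e_3-u|$, taking for $R$ the shortest rotation from $e_3$ to $z$, and reading off $\mu$. We call $u$ *admissible* if the thrust and tilt limits hold. Put
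$$\alpha=\min(\delta,\sqrt{2\varepsilon}).$$
A horizontal input with $|w|\le\alpha$ is admissible.

We consider three regimes, each with $\varepsilon\to0$:

- **A:** $\delta^2/\varepsilon\to\infty$. Here $\alpha=\sqrt{2\varepsilon}$, and we set $p=2$.
- **B:** $\delta^2\le2\varepsilon$ and $\varepsilon/\delta\to0$. Here $\alpha=\delta$, and we set $p=1$.
- **C:** $\delta/\varepsilon\to0$. Here $\alpha=\delta$.

An auxiliary parameter $\nu>0$ is held fixed in these limits. We write $o_\nu(1)$ for a quantity whose upper limit tends to zero as $\nu\to0$.

## III. Control Strategy

### A. Free motion on the 2-sphere

For $u=0$, the energy $H=\frac12|\dot y|^2+s$ and the momentum $J=e_3\cdot(y\times\dot y)$ are conserved, and
$$\dot s^2=P(s):=2(H-s)(1-s^2)-J^2 .$$
The roots of $P$ satisfy $-1\le s_1\le s_2\le1\le s_3$. We call $\eta=s_2$, the greatest height reached, the *apex*.

Let $\Omega$ be the connected open set of values $(H,J)$ for which the roots are distinct. The remaining values are $(1,0)$ and those of the steady conical motions, which include hanging rest.

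On $\Omega$, put $L=s_2-s_1$, $b=s_3-s_2$ and $\gamma=L/b$. The height has period at most $2\pi/\sqrt{2b}$. With $s=\eta-L\xi$ and $\xi=\sin^2\phi$, the time average of a function of $s$ is
$$\langle\,\cdot\,\rangle=\frac1Z\int_0^{\pi/2}\frac{(\,\cdot\,)\,d\phi}{\sqrt{1+\gamma\xi}},\qquad Z=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1+\gamma\xi}}. \tag{3}$$

For a function $W(H,J)$, define $\nabla W=W_H\,\dot y_h+W_J\,e_3\times y$. Along (1) we have $\dot W=\nabla W\cdot w+W_Hv\dot s$. Direct computation gives
$$|\nabla H-\varpi\nabla J|^2=(J-\varpi)^2+s^2\big(2(H-s)-\varpi^2\big). \tag{4}$$

Let $V_p(\eta)=\langle|\dot y_h|^p\rangle^{1/p}$ on the planar motion $(H,J)=(\eta,0)$. With $K,E$ at modulus $\sqrt{(1+\eta)/2}$,
$$V_1=\frac{\sqrt{1-\eta^2}}K\quad(\eta\le0),\qquad V_1=\frac{2-\sqrt{1-\eta^2}}K\quad(\eta\ge0),$$
$$15V_2^2=(18-4\eta^2)\Big(\eta-1+\frac{2E}K\Big)-4\eta(1-\eta^2). \tag{5}$$
Here $KV_1$ is the horizontal distance covered in a quarter period. Formula (5) is derived in the proof of Lemma III.1. The integrals
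$$C_p(\eta_*)=\int_{-1}^{\eta_*}\frac{d\eta}{V_p(\eta)}$$
are finite.

**Definition III.1.** At each point of $\Omega$, define the norm
$$h(q)=\langle|q_1\nabla H+q_2\nabla J|\rangle,\qquad q\in\mathbb R^2 .$$
A path $\Gamma$ in $\Omega$ has speed $\max\{q\cdot\Gamma':h(q)\le1\}$. For the resulting Finsler distance, put
$$D(\eta_*)=\lim_{\nu\to0}\operatorname{dist}\big((-1+\nu,0),(\eta_*-\nu,0)\big).$$

On the axis $J=0$, $|H|<1$, the vectors $\nabla H$ and $\nabla J$ are orthogonal. So $h(q)\ge|q_1|V_1$, with equality only if $q_2=0$. The axis therefore has length element $dH/V_1$. It follows that the limit exists and that $D\le C_1$.

**Lemma III.1 (Apex inequality).** Let $(H,J)\in\Omega$ have apex $\eta<1$. If $p=2$, or if $p=1$ and $\eta\le0$, then
$$\langle|\nabla\eta|^p\rangle\le V_p(\eta)^p .$$
The ratio of the two sides is bounded away from $1$ on bounded sets where $J$ is bounded away from $0$.

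*Proof.* Put
$$n=1-\eta^2,\qquad \kappa=2(H-\eta)=J^2/n,\qquad \lambda=1+\kappa\eta/n,\qquad \sigma=\eta-s .$$
Then
$$P=2\sigma\big[n\lambda+(2\eta-\kappa/2)\sigma-\sigma^2\big],\qquad Lb=n\lambda. \tag{6}$$
Differentiating $H=\eta+J^2/(2n)$ gives $\lambda\nabla\eta=\nabla H-(J/n)\nabla J$. By (4),
$$\lambda^2|\nabla\eta|^2=\sigma\big[2\lambda\eta^2-(3+\lambda)\eta\sigma+2\sigma^2\big]. \tag{7}$$
A subscript $0$ refers to the planar motion with the same apex. We have $L\le L_0=1+\eta$ and $b\ge b_0=1-\eta$. Hence $\gamma\le\gamma_0$ and $Z\ge Z_0$, strictly if $J\ne0$.

*Case $\eta\le0$.* Here $0<\lambda\le1$. Put $\rho=L/\lambda=n/b\le L_0$ and $r=\rho\xi$. By (7),
$$G:=\frac{|\nabla\eta|^2}{1+\gamma\xi}=r\,\frac{2\eta^2+3|\eta|r+\lambda r(|\eta|+2r)}{1+\lambda r/b}.$$
For fixed $r$ and $b$, this is nondecreasing in $\lambda$. Indeed $b\ge2|\eta|$ gives $b(|\eta|+2r)\ge2\eta^2+3|\eta|r$. Setting $\lambda=1$, we obtain
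$$G\le2(|\eta|+\rho\xi)^2\frac{\rho\xi}{1+\rho^2\xi/n}.$$
The right side is nondecreasing in $\rho\le L_0$, because $L_0^2\le n$. At $\rho=L_0$ it equals $G_0$. For $p\ge1$, (3) now gives
$$\langle|\nabla\eta|^p\rangle=\frac1Z\int_0^{\pi/2}G^{p/2}(1+\gamma\xi)^{(p-1)/2}d\phi\le\frac{Z_0}{Z}V_p^p .$$
The factor $Z_0/Z$ is continuous up to the conical motions. This gives the uniform strictness.

*Case $\eta\ge0$, $p=2$.* Here $\lambda\ge1$. Put $m_j=\langle\sigma^j\rangle$ and $Q=\langle|\nabla\eta|^2\rangle$. The identities $\langle\ddot\sigma\rangle=0$ and $\langle\dot\sigma^2+\sigma\ddot\sigma\rangle=0$, together with (6), give
$$3m_2=n\lambda+(4\eta-\kappa)m_1,\qquad 5m_3=3n\lambda m_1+2(4\eta-\kappa)m_2 .$$
Eliminating $m_3$ from the average of (7) gives
$$5\lambda^2Q=\lambda(6+4\eta^2)m_1-\big[(5\lambda-1)\eta+4\kappa\big]m_2 .$$
The bracket is at least $4\lambda\eta$. Eliminating $m_2$ and using $\kappa\eta=n(\lambda-1)$, we get
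$$15\lambda Q\le(18-4\eta^2)m_1+4n(\lambda-1)m_1-4\eta n\lambda. \tag{8}$$
This is strict if $J\ne0$. For $J=0$ it is an identity for every $\eta\in(-1,1)$. In that case $s=1-2\,\mathrm{dn}^2t$, so $m_1=\bar m:=\eta-1+2E/K$. This proves (5).

We need three estimates. First,
$$\frac{m_1}{\sqrt{Lb}}=\frac1Z\int_0^{\pi/2}\xi\sqrt{\frac{\gamma}{1+\gamma\xi}}\,d\phi$$
increases with $\gamma$. Hence $m_1\le\sqrt\lambda\,\bar m\le\frac12(1+\lambda)\bar m$.

Second, the weight in (3) decreases with $\xi$. Hence $m_1\le L/2\le(1+\eta)/2$.

Third, $\mathrm{dn}(t)\,\mathrm{dn}(K-t)=\sqrt{b_0/2}$ and $E=\int_0^K\mathrm{dn}^2$ give $E/K\ge\sqrt{b_0/2}$. Hence
$$\bar m\ge\sqrt{2b_0}-b_0=\frac{n}{\sqrt{2b_0}+b_0}\ge\frac n{1+3b_0/2}.$$
Since $(2-b_0)(1+3b_0/2)\le8/3$, it follows that $4n(1+\eta)\le\frac{32}3\bar m$.

Subtracting $\lambda$ times (5) from (8) and using these estimates gives
$$15\lambda(Q-V_2^2)\le\frac{\lambda-1}2\big[4n(1+\eta)-(18-4\eta^2)\bar m\big]\le0 .$$
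If $J\ne0$, then $s_1+s_2=H-s_3<0$, so no conical motion has $\eta\ge0$. Uniform strictness therefore follows from compactness. ∎

Above the pivot, the case $p=1$ behaves differently.

**Lemma III.2 (Logarithmic gain).** Let $H$ range over a compact subset of $(0,1)$. For every $N>0$ and all sufficiently small $(J,\varpi)$,
$$h(1,-\varpi)\ge V_1(H)\big(1+N(J^2+\varpi^2)\big).$$

*Proof.* Put $\rho^2=J^2+\varpi^2$. The roots are simple, so $s$ and the density in (3) are smooth in $(\phi,H,J^2)$.

For $\phi\ge\pi/3$, expression (4) is bounded below. Its square root therefore differs by $O(\rho^2)$ from its value at $\rho=0$.

For $\phi\le\pi/3$, the radius $r=\sqrt{1-s^2}$ is bounded below. In radial and azimuthal components, (4) equals $X^2+Y^2$, where
$$X=\frac{sL\sin\phi\cos\phi\,\sqrt{2(s_3-s)}}r,\qquad Y=\frac Jr-\varpi r .$$
Let $X_0$ and $r_0$ be the values at $J=0$, and put $Y_0=J/r_0-\varpi r_0$. Then $(X,Y)=(X_0,Y_0)+O(\rho^2)$. Consequently, for some $c_1>0$,
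$$h(1,-\varpi)\ge V_1+c_1\int_0^{\pi/3}\Big(\sqrt{X_0^2+Y_0^2}-|X_0|\Big)d\phi-O(\rho^2).$$

The function $X_0$ vanishes at the apex, where $r_0^2=1-H^2$. It also vanishes where $s=0$, at which point $r_0=1$ and $\phi<\pi/4$. The values of $Y_0$ at these two points are independent linear forms in $(J,\varpi)$.

So near one of the two points, say $\phi_*$, we have $|Y_0|\ge c_2\rho$ on an interval of fixed length. There the integrand is at least $c_3\rho^2/(|\phi-\phi_*|+\rho)$. The integral is therefore at least $c_4\rho^2\log(1/\rho)$, which proves the claim. ∎

### B. Approach to manoeuvre design

Lower bounds on the time come from functions of $(H,J)$ that cannot grow quickly. Upper bounds come from following a path in $\Omega$, with short pulses at its two ends. The position of the vehicle is corrected in Section III-D.

**Lemma III.3 (Lower bound).** Consider manoeuvres in regime A or B with $\alpha T$ bounded. Their values $(H,J)$ lie in a fixed compact set.

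Let $\mathcal K$ be any such set. Let $W$ be locally Lipschitz on the part of $\Omega$ near $\mathcal K$ and constant near $(1,0)$. Suppose that $\langle|\nabla W|^p\rangle\le1$ almost everywhere. Then $W$ extends continuously to the conical values, and on every subinterval
$$W\big|_{t_0}^{t_1}\le(t_1-t_0)^{1/p}\|w\|_{L^{p'}(t_0,t_1)}+o(1),\qquad \tfrac1p+\tfrac1{p'}=1. \tag{9}$$
In particular, $W|_0^T\le\alpha T+o(1)$.

*Proof.* In both regimes $\varepsilon T\to0$. By (2),
$$\|u\|_2\to0,\qquad \|v\|_1\to0,\qquad \|w\|_1\le T^{1/p}\|w\|_{p'}\le\alpha T+o(1).$$
Also $\sqrt{2(H+1)}\le\|u\|_1$, which gives the compactness.

Let $\Phi_t$ be the free flow on $TS^2$. Away from $(1,0)$, periods are bounded by some $\Pi$. So for almost every state $\zeta$ and all $\Lambda>0$,
$$\int_0^\Lambda|\nabla W(\Phi_t\zeta)|^p\,dt\le\Lambda+\Pi. \tag{10}$$

Let $B_t(\zeta)u$ be the input vector field of (1), pulled back by $\Phi_t$. Since $W$ is a first integral,
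$$dW(\zeta)B_t(\zeta)w=\nabla W(\Phi_t\zeta)\cdot w .$$
No free motion stays on the equator, and off the equator horizontal forces actuate the pendulum fully. Hence the vectors $B_t(\zeta)w$, for $0\le t\le1$, span the tangent space at $\zeta$.

By compactness, $|dW(\zeta)|\le C\int_0^1|\nabla W(\Phi_t\zeta)|\,dt$, and (10) bounds the right side. The conical motions form a set of codimension two in $TS^2$. So $W$ extends across them as a Lipschitz function.

Now divide $[t_0,t_1]$ into windows $I$ of fixed length $\Lambda$, completing the last one by free motion. On each window, measure time from its start and pull the state back by $\Phi_t$. This does not change $W$.

Put $\epsilon_I=\int_I|u|$. In a chart, the pulled-back state moves by
$$\int_IB_t(\zeta')u\,dt+O_\Lambda(\epsilon_I^2),$$
for every $\zeta'$ within $O_\Lambda(\epsilon_I)$ of its initial value. The increment of a Lipschitz function is at most the essential supremum of its differential applied to the displacement. By (10) and Hölder's inequality, the increment of $W$ on $I$ is at most
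$$(\Lambda+\Pi)^{1/p}\|w\|_{L^{p'}(I)}+O_\Lambda\Big(\epsilon_I^2+\int_I|v|\Big).$$
The errors sum to $o(1)$, because $\sum\epsilon_I^2\le\Lambda\|u\|_2^2$. Sum the main terms by Hölder's inequality, and then let $\Lambda\to\infty$. ∎

For planar motion, call $a=\sqrt{2(H+1)}$ the *amplitude*, and put $a_*=\sqrt{2(\eta_*+1)}$.

**Lemma III.4 (Pulses).** Let $\alpha$ be small and $a'+\alpha\le a''\le2$. An admissible horizontal input in the plane of motion raises the amplitude from $a'$ to exactly $a''$ in time
$$O\Big(\alpha^{-1}\int_{a'}^{a''}K(a/2)\,da\Big),\qquad\text{with }\int|u|=O(a''-a').$$
If $a'$ is bounded below, a vertical input does the same with $\varepsilon$ in place of $\alpha$.

If $a''=a_*$, the pendulum can then be brought to rest at height $\eta_*$ in time $O(\log(1/\alpha))$, with $\int|u|=O(\alpha^2)$.

*Proof.* Let $\theta$ be the angle from the downward vertical. Then
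$$\ddot\theta=-(1-v)\sin\theta+w\cos\theta, \tag{11}$$
$$a^2=\dot\theta^2+4\sin^2(\theta/2),\qquad a\dot a=\dot\theta\,(w\cos\theta+v\sin\theta).$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(0,\frac14)$. Starting at $\theta=0$ with $\dot\theta\ge0$, apply $w=\vartheta\alpha\chi(t)$, where $0<\vartheta\le1$.

During the pulse, $a\le3$ and $|\theta|\le\frac34$. Equation (11) has the form $\ddot\theta+q(t)\theta=w\cos\theta\ge0$ with $0\le q\le1$. Hence $\dot\theta>0$, and $a$ increases. It follows that $\theta\le at$, that $\dot\theta\ge a\sqrt{1-t^2}$, and that $\dot a\ge w/2$.

By continuity in $\vartheta$, every increment up to $c_0\alpha$ is available, for a fixed $c_0>0$. For $v=\vartheta\varepsilon\chi$, the same argument and the bound $\theta\ge a't/2$ give every increment up to $c_0\varepsilon$, with $c_0$ depending on the lower bound for $a'$.

Use the least number of equal increments. Before each pulse, wait at most one period $4K(a/2)$. Since $K$ is increasing, the resulting left Riemann sum is bounded by the stated integral.

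If $a_*<2$, coast to the apex. If $a_*=2$, coast along the separatrix for time $2\log(1/\alpha)$. Then $\pi-\theta$ and its derivatives are $O(\alpha^2)$. Cut $\pi-\theta$ off smoothly over a unit interval, and solve (11) for $w$ with $v=0$. This gives $w=O(\alpha^2)$. ∎

Let $\Omega_0$ be $\Omega$ without the ray $\{J=0,\ H>1\}$.

**Definition III.2.** A *slow transfer* consists of a smooth path $\Gamma:[0,S]\to\Omega_0$ and a feedback $U=g_1\nabla H+g_2\nabla J$, with $g_i$ smooth in $(\tau,s,H,J)$. Along the path we require
$$\Gamma'(\tau)=\big(\langle U\cdot\nabla H\rangle,\ \langle U\cdot\nabla J\rangle\big).$$
In regime A we also require $\langle|U|^2\rangle=1$ along $\Gamma$. In regime B we require $|U|\le1$. The transfer is *planar* if $\Gamma$ lies on the axis and $g_2=0$.

**Lemma III.5 (Realization).** Suppose that for every small $\nu$ there is a slow transfer from $(-1+\nu,0)$ to $(\eta_*-\nu,0)$ of duration $S+o_\nu(1)$, where $S>0$. Then $\limsup\alpha T^*\le S$. If the transfers are planar, the same holds for $T^*_{\rm pl}$.

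*Proof.* Use Lemma III.4 to reach $(-1+\nu,0)$. Then apply $w=\alpha\chi(t)U(\alpha t,\cdot)$, where the smooth cutoff $\chi$ equals $1$ except on unit intervals at the two ends.

In regime B take $v=0$. In regime A define $v$ by
$$(1-v)^2=1+\alpha^2\chi^2(1-|U|^2).$$
Then $f^2\le1+2\varepsilon$, the tilt is $O(\alpha)$, and
$$v=\tfrac12\alpha^2\chi^2(|U|^2-1)+O(\alpha^4).$$
Both inputs are admissible.

In one period of $s$, a free motion is rotated about $e_3$ by an angle $\Theta$. On the axis segment $|H|<1$, this angle is $\pi$. For $J\ne0$, the Puiseux–Halphen inequalities give $\pi<|\Theta|<2\pi$ [12]. Since $U$ commutes with rotations about $e_3$, its integral along free motions near $\Gamma$ is uniformly bounded when $\tau$ is frozen.

On a window of fixed length $\Lambda$, the forced motion is within $O_\Lambda(\alpha)$ of a free one. Along the free one, the integrals of $U\cdot\nabla H$, $U\cdot\nabla J$ and $|U|^2$ equal $\Lambda$ times their averages, up to $O(1)$. These averages are smooth in $(\tau,H,J)$.

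Apply Gronwall's inequality, let $\alpha\to0$, and then let $\Lambda\to\infty$. Uniformly over this phase, we obtain
$$(H,J)=\Gamma(\alpha t)+o(1),\qquad \int_0^tw=o(1),\qquad \int_0^tv=o(\alpha).$$

In the nonplanar case, a residual $J=o(1)$ remains. Apply $w=\vartheta\alpha\chi\nabla J$ for time $\nu/(4\alpha)$, with $|\vartheta|\le1$ and a cutoff $\chi$ as before. This changes $H$ by at most $\nu/2$, and $\dot J=\vartheta\alpha\chi(1-s^2)$.

At these energies, the integral of $1-s^2$ over a unit time is bounded below. So for small $\alpha$, the choices $\vartheta=\pm1$ give final values of $J$ with opposite signs. Some intermediate $\vartheta$ gives $J=0$ exactly, after which the free motion is planar.

Finish with Lemma III.4. Since $K$ is integrable on $(0,1)$, the auxiliary phases take time $o_\nu(1)/\alpha$ and have $\int|w|=o_\nu(1)$. Lemma III.6 below restores the position at a relative cost $o_\nu(1)$. ∎

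### C. Main Result

**Theorem 1.** Fix $\eta_*\in(-1,1]$.

1. In regime A, both $\sqrt{2\varepsilon}\,T^*$ and $\sqrt{2\varepsilon}\,T^*_{\rm pl}$ tend to $C_2(\eta_*)$.
2. In regime B, $\delta T^*\to D(\eta_*)$ and $\delta T^*_{\rm pl}\to C_1(\eta_*)$. Moreover,
$$D(\eta_*)=C_1(\eta_*)\ \text{ if }\eta_*\le0,\qquad D(\eta_*)<C_1(\eta_*)\ \text{ if }\eta_*>0 .$$
3. In regime C, both $T^*$ and $T^*_{\rm pl}$ are asymptotic to $(2/\varepsilon)\log(\varepsilon/\delta)$.
4. Consider manoeuvres with $T/T^*\to1$. In regime A, and in regime B with $\eta_*\le0$, they satisfy $\max_t|J|\to0$. In regime B with $\eta_*>0$, they satisfy $\liminf\max_t|J|>0$.

*Proof.* Let $\chi_\nu$ be the indicator of $[-1+\nu,\eta_*-\nu]$, and put
$$W_\nu(\eta)=\int_{-1}^\eta\frac{\chi_\nu}{V_p}.$$

**Regime A.** By Lemma III.1, the function $W_\nu$ of the apex satisfies the hypotheses of Lemma III.3. Thus $\liminf\alpha T^*\ge C_2$.

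For the upper bound, move along the axis by $H'=V_2(H)$, with $U=\nabla H/V_2(\Gamma_1(\tau))$. This is a planar slow transfer of duration $C_2+o_\nu(1)$. Lemma III.5 applies.

**Regime B, upper bounds.** The metric is invariant under $J\mapsto-J$. A path can therefore be reflected into $J\ge0$ and then perturbed into $\Omega_0$. So there is a smooth path in $\Omega_0$, with the required endpoints, of speed less than $1$ and duration $D+o_\nu(1)$.

Write $N_q=q_1\nabla H+q_2\nabla J$. At each $\tau$, consider
$$\Psi(q)=\Big\langle\sqrt{1+|N_q|^2}\Big\rangle-q\cdot\Gamma'(\tau).$$
This function is coercive, because the speed is less than $1$. Its Hessian is positive definite. So it has a unique minimizer $q(\tau)$, which is smooth in $\tau$.

The equation $d\Psi=0$ says exactly that $U=N_q/\sqrt{1+|N_q|^2}$ defines a slow transfer along $\Gamma$. For a path on the axis, $\Psi$ is even in $q_2$, so the transfer is planar. Lemma III.5 gives
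$$\limsup\delta T^*\le D,\qquad \limsup\delta T^*_{\rm pl}\le C_1 .$$

**Regime B, lower bounds.** Put $W_0=\lim_{\nu\to0}\operatorname{dist}((-1+\nu,0),\,\cdot\,)$. This function is locally Lipschitz on $\Omega$, and $h(dW_0)\le1$ almost everywhere.

We check that it has a limit at $(1,0)$. Near that point, the range $|s|\le\frac12$ alone contributes at least $c_1\sqrt b\,|q|$ to $h(q)$. Also
$$J^2=2(1-s_1)(1-s_2)(s_3-1)\le4b^2,\qquad H=s_1+s_2+s_3,\qquad 1+s_1=O(J^2).$$
These give $b\ge c_2|(H-1,J)|$. A punctured disc of radius $\rho$ about $(1,0)$ therefore has Finsler diameter $O(\sqrt\rho)$, and the limit exists.

Compose $W_0$ with a continuous function that is constant within $\nu$ of this limit and has slope $1$ elsewhere. Lemma III.3 then gives $\liminf\delta T^*\ge D-2\nu$. Hence $\delta T^*\to D$.

Next consider manoeuvres with $\max|J|\to0$. By continuity of $h$, the function $(1-\nu)W_\nu(H)$ satisfies the hypotheses of Lemma III.3 on a thin strip about the axis. Thus
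$$\max|J|\to0\quad\Longrightarrow\quad\liminf\delta T\ge C_1. \tag{12}$$
Planar manoeuvres have $J\equiv0$, so $\delta T^*_{\rm pl}\to C_1$.

**The threshold.** If $\eta_*\le0$, Lemma III.1 gives $h(dW_\nu)\le1$ for the function $W_\nu$ of the apex. Hence $D=C_1$.

Now let $\eta_*>0$. Choose a nonzero smooth function $\psi$ with compact support in $(0,\eta_*)$. Choose $N$ so large that
$$\int\Big(N\psi^2-\frac{\psi'^2}{4N}\Big)\frac{dH}{V_1}>0 .$$
The path $J=j\psi(H)$ has length element
$$\sup_\varpi\frac{|1-\varpi j\psi'|}{h(1,-\varpi)}\,dH .$$
At $j=0$, the supremum is attained only at $\varpi=0$. So as $j\to0$, the maximizing $\varpi$ tends to zero uniformly on the support of $\psi$. By Lemma III.2, the supremum is at most
$$\frac1{V_1}\,\frac{1+N\varpi^2+j^2\psi'^2/(4N)}{1+N\varpi^2+Nj^2\psi^2}
=\frac1{V_1}\Big[1-j^2\Big(N\psi^2-\frac{\psi'^2}{4N}\Big)+o(j^2)\Big].$$
For small fixed $j\ne0$, this path is shorter than the axis by an amount independent of $\nu$. Hence $D<C_1$.

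**Regime C.** Put $\mathcal L=\log(\varepsilon/\delta)$ and $\mathcal E=\frac12|\dot y|^2+(1+\varepsilon)(1+s)$. Then
$$\dot{\mathcal E}=w\cdot\dot y+(v+\varepsilon)\dot s,\qquad |\dot s|\le|\dot y|\sqrt{2(1+s)}\le\mathcal E .$$
We have $v+\varepsilon\ge0$ and $\int_0^T(v+\varepsilon)=\varepsilon T$. Gronwall's inequality for $\sqrt{2\mathcal E}$ gives
$$a_*\le(1+\varepsilon)\,\delta T\,e^{\varepsilon T/2}.$$
Hence $\varepsilon T\ge(2-o(1))\mathcal L$.

For the upper bound, use horizontal pulses to reach $a=\delta/\varepsilon$ in time $O(1/\varepsilon)$. Then set $w=0$, and write $\dot\theta=a\cos\varphi$ and $2\sin(\theta/2)=a\sin\varphi$. By (11),
$$\dot\varphi=\cos(\theta/2)\,(1-v\sin^2\varphi),\qquad \frac{d\log a}{d\varphi}=\frac{v\sin\varphi\cos\varphi}{1-v\sin^2\varphi}.$$
Choose a smooth $2\pi$-periodic function $F\ge-1$, of mean zero and vanishing near $0$, such that
$$\int_0^{2\pi}F\sin\varphi\cos\varphi\,d\varphi\ge\pi(1-\nu).$$
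It suffices to concentrate $1+F$ near $\pi/4$.

Apply $v=\varepsilon F(\varphi)$ for whole revolutions of $\varphi$, until $a\ge a_*/2$. Each revolution

- increases $\log a$ by at least $\pi\varepsilon(1-\nu)-O(\varepsilon^2)$;
- lasts $2\pi(1+O(\varepsilon+a^2))$;
- contributes $\varepsilon\,O(\varepsilon+a^2)$ to $\int v$.

The amplitudes grow geometrically, so their squares sum to $O(1/\varepsilon)$. This phase therefore takes time at most $(2+o_\nu(1))\mathcal L/\varepsilon$, and throughout it $\int_0^tv=O(1+\varepsilon\mathcal L)$.

Finish with the vertical pulses and the stopping step of Lemma III.4. They take time $O(1/\varepsilon+\log(1/\delta))=o(\mathcal L/\varepsilon)$. Over the whole input,
$$\int_0^tw=O(\delta/\varepsilon)=o(\alpha T),\qquad \int_0^tv=o(\varepsilon T).$$
Lemma III.6 completes it to a planar manoeuvre.

**Statement 4.** The last assertion follows from (12) and $D<C_1$.

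In the other two cases, suppose that along a subsequence $|J(t_1)|\ge j_0>0$ at some time $t_1$. Let $\psi(J)$ be smooth, equal to $0$ for $|J|\le j_0/2$ and to $1$ for $|J|\ge j_0$.

By the uniform strictness in Lemma III.1, there is $\beta>0$, independent of $\nu$, such that both functions $W_\nu\pm\beta\psi$ satisfy the hypotheses of Lemma III.3. Use the plus sign on $[0,t_1]$ and the minus sign on $[t_1,T]$. Adding the two instances of (9) and applying Hölder's inequality gives $\liminf\alpha T\ge C_p+2\beta$. This contradicts $\alpha T\to C_p$. ∎

**Remark 1.** The threshold has a mechanical explanation. A tilt does no work when the bob's horizontal velocity vanishes, so it can then be turned sideways at little cost. Below the pivot, this happens only at the apex. Above it, this also happens as the bob crosses the height of the pivot. Once $J\ne0$, opposite sideways pushes at these two radii can cancel in $J$ and still add energy.

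**Remark 2.** In all our constructions, $u$, $\dot u$ and $\ddot u$ tend uniformly to zero. Theorem 1 is therefore unchanged by fixed positive bounds on $|\omega|$ and $|\mu|$. It does not cover a limit of $(1+\varepsilon)/4$ on each rotor.

### D. Translational Dynamics

The pendulum equation does not involve $c$ or $\dot c$. Their drift can therefore be cancelled in advance, while the pendulum still hangs.

**Lemma III.6.** There is $\beta_0>0$ with the following property for small $\varepsilon$. Let an admissible input on $[0,T]$ take the pendulum from hanging rest to rest at height $\eta_*$. Suppose that $T^{-3}\le\beta\le\beta_0$ and that, for all $t$,
$$\Big|\int_0^tw\Big|\le\beta\alpha T,\qquad \Big|\int_0^tv\Big|\le\beta\varepsilon T .$$
Then there is a manoeuvre of duration $(1+\beta^{1/3})T$. It is planar if the input is.

*Proof.* By (1), the input ends with $c=\dot c=0$ if it starts from a suitable $(c_0,\dot c_0)$. The horizontal parts of $c_0$ and $\dot c_0$ are $O(\beta\alpha T^2)$ and $O(\beta\alpha T)$. The vertical parts satisfy the same bounds with $\varepsilon$ in place of $\alpha$.

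Put $T_0=\beta^{1/3}T\ge1$. On $[-T_0,0]$, prescribe a bob position $x_b$ that goes from rest at $-e_3$ to position $c_0-e_3$ with velocity $\dot c_0$. Take $\ddot x_b$ to be a combination of two fixed bump functions, rescaled to this interval. Then $\ddot x_b$ and its derivatives are $O(\beta^{1/3}\alpha)$ horizontally and $O(\beta^{1/3}\varepsilon)$ vertically.

As in [11], set
$$y=-\frac{e_3+\ddot x_b}{|e_3+\ddot x_b|},\qquad c=x_b-y,\qquad u=-\ddot c .$$
Since $\ddot y+e_3-u$ is parallel to $y$, equations (1) hold. The pendulum hangs at rest relative to the vehicle near both ends.

Because $\alpha^2\le2\varepsilon$, we have $w=O(\beta^{1/3}\alpha)$ and $v=O(\beta^{1/3}\varepsilon)$. This input is admissible for small $\beta_0$. Follow it by the given input. ∎

## IV. Numerical Values

The values below come from coarse quadrature and are not used in the proofs. For a full swing-up,
$$C_2(1)\approx3.52,\qquad C_1(1)\approx4.50 .$$
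Take $M=0.4$ kg, $m=0.1$ kg and $l=0.5$ m, as in [1]. The time unit is then $0.202$ s. With a thrust margin of one percent and no tilt limit, the leading term of the least time is about $5.0$ s.

For regime B, apply Lemma III.1 with $p=1$ below the pivot, and with $p=2$ and the Cauchy–Schwarz inequality above it. This gives
$$C_1(0)+C_2(1)-C_2(0)\le D(1)<C_1(1),$$
where the left side is about $3.9$. We have not computed $D(1)$. The gain over planar motion is produced by a logarithmic term and may be numerically very small.

## V. Conclusion

We have determined the leading term of the least swing-up time in three weak-actuation regimes. Planar motion attains it when $\delta\gg\sqrt\varepsilon$ and when $\delta\ll\varepsilon$. When $\varepsilon\ll\delta\le\sqrt{2\varepsilon}$, every asymptotically fastest manoeuvre that lifts the bob above the pivot must give it angular momentum about the vertical and then remove it. The crossovers between the regimes, the value of $D(1)$, and the effect of limits on individual rotors remain open.

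## References

[1] A. Nayak, R. N. Banavar and D. H. S. Maithripala, "Stabilizing a spherical pendulum on a quadrotor," arXiv:2007.06332, 2020.

[2] M. Hehn and R. D'Andrea, "A flying inverted pendulum," *Proc. IEEE ICRA*, 2011.

[3] K. J. Åström and K. Furuta, "Swinging up a pendulum by energy control," *Automatica*, vol. 36, 2000.

[4] P. Mason, M. Broucke and B. Piccoli, "Time optimal swing-up of the planar pendulum," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[5] A. Ovseevich, "Complexity of the minimum-time damping of a physical pendulum," *SIAM J. Control Optim.*, vol. 52, 2014.

[6] X. Albouy and L. Praly, "On the use of dynamic invariants and forwarding for swinging up a spherical inverted pendulum," *Proc. IEEE CDC*, 2000.

[7] A. S. Shiriaev, H. Ludvigsen and O. Egeland, "Swinging up the spherical pendulum via stabilization of its first integrals," *Automatica*, vol. 40, 2004.

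[8] B. Bonnard and J.-B. Caillau, "Geodesic flow of the averaged controlled Kepler equation," *Forum Math.*, vol. 21, 2009.

[9] A. Bombrun and J.-B. Pomet, "The averaged control system of fast-oscillating control systems," *SIAM J. Control Optim.*, vol. 51, 2013.

[10] B. Piccoli and J. Kulkarni, "Pumping a swing by standing and squatting: do children pump time optimally?," *IEEE Control Syst. Mag.*, vol. 25, 2005.

[11] K. Sreenath, T. Lee and V. Kumar, "Geometric control and differential flatness of a quadrotor UAV with a cable-suspended load," *Proc. IEEE CDC*, 2013.

[12] A. Weinstein, "The spherical pendulum and complex integration," *Amer. Math. Monthly*, vol. 49, 1942.
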